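\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GP}{\mathrm{GP}}
\DeclareMathOperator{\tr}{tr}
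\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Dropout as a Function-Space Approximation:\\
The Exact Gap to the Gaussian Process Posterior\\ with a Single Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how close a dropout network with a single hidden layer can come to the Gaussian process posterior it is meant to approximate, when its width, weights and non-linearities are all free. The setting is scalar regression in at least two input dimensions, with no dropout on the inputs. We measure the Kullback--Leibler divergence between joint predictions at $M$ random test inputs of full support (any open set will do for the squared exponential prior). As $M\to\infty$ the least achievable divergence increases to an explicit finite limit.

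For a stationary prior with a spectral density the limit is $\frac12(\tau\tr\K-\log\det(\I+\tau\K))$, where $\K$ is the prior covariance matrix of the training set and $\tau$ is the noise precision. Near-optimal networks then recover the posterior mean, but their variance converges to that of the \emph{prior}. So does the variance of every sequence of networks whose divergence stays bounded. For ReLU and TanH priors the same holds up to a correction involving affine functions. For non-constant priors, dropping the inputs makes the limit infinite at any depth, while keeping them and adding a second hidden layer makes it zero.
\end{abstract}

\section{Introduction}

Dropout \citep{srivastava} is one of the cheapest ways to obtain uncertainty estimates from a neural network. The usual justification is due to \citet{galapp,galmain}. They build a Gaussian process (GP) from an arbitrary non-linearity, and derive the dropout network with a single hidden layer as a variational approximation to its posterior. The derivation does not say how good this approximation can be. Suppose that we may choose the width, every weight and every non-linearity with full knowledge of the posterior, and that only predictions are judged. How close can we get, and what does the best network predict?

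Several difficulties with the approximation are known. The dropout variance need not shrink as data accumulate \citep{osband}. The Kullback--Leibler (KL) divergence is infinite in weight space \citep{hron}, and also between a parametric model and a non-degenerate GP in function space \citep{burt}. For mean-field Gaussian inference with odd non-linearities, the optimum of the weight-space objective reverts to the prior at large width \citep{coker}; \citet{zhang} study the effect of tempering on such limits in linear networks. These results concern a particular training objective, or apply to good and bad finite models alike. Deterministic functions, on the other hand, can be approximated arbitrarily well by dropout networks \citep{manita}.

The work closest to ours is that of \citet{foong}. They prove that the dropout variance of a single ReLU layer is convex in the input, and that two hidden layers can match any continuous mean and variance on a compact set. Their obstruction depends on the ReLU. It leaves open whether another non-linearity would succeed, and it identifies neither the best approximation nor its error.

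Here we find both, for all continuous non-linearities at once, in the limit of many test points. We assume scalar regression, input dimension at least two, and deterministic first-layer weights. The conditions on the prior and the test distribution are Assumptions \ref{as:prior} and \ref{as:test}, and the result is Theorem \ref{thm:main}. Its main ingredient is a rigidity property. A network whose divergence from the posterior stays bounded must, in the limit, give the \emph{prior} variance to every smooth local contrast that vanishes on affine functions. No weight penalty is involved, so a change of parametrisation or optimiser cannot help. The remaining freedom is small enough for us to minimise over it exactly.

We begin with the necessary background and then derive the result. We then examine input dropout and depth, and end with consequences for calibration and for function-space inference. Three supporting propositions are proved in the appendix.

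\section{Background}

Bold letters denote vectors and matrices, and $g(\X)$ is the vector of values of a function $g$ at the inputs $\X$. For smooth compactly supported $\varphi,\psi$ we write $g(\varphi)=\int g(\x)\varphi(\x)\td\x$ and $C(\varphi,\psi)=\iint C(\x,\x')\varphi(\x)\psi(\x')\td\x\,\td\x'$.

\subsection{Dropout}

A network with inputs $\x\in\R^Q$ and dropout on its $K$ hidden units computes $\sum_{r=1}^K z_r c_r\sigma(\bv_r^T\x+b_r)$, with independent $z_r\sim\text{Bernoulli}(p)$. One draw of the masks gives one function. Our lower bound holds for the larger class $\cF$ of random functions
\begin{align}\label{eq:net}
f(\x)=\sum_{r=1}^K G_r(\bv_r^T\x).
\end{align}
Here $K$ is arbitrary, the $\bv_r\in\R^Q$ are deterministic, and the $G_r$ are independent random continuous functions on $\R$ with locally bounded second moments. Each unit may therefore have its own non-linearity and dropout rate. Gaussian multiplicative noise on the units, and noise on the biases and output weights, are allowed as well. Dropout on the inputs is treated in section \ref{sec:inputs}.

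\subsection{Gaussian Processes}\label{sec:gp}

Write $u=(\w,b)$ and $\sigma_u(\x)=\sigma(\w^T\x+b)$. Following \citet{galapp}, the prior $\Pi_0$ is the centred GP with covariance function
\[
k(\x,\x')=\int\sigma_u(\x)\sigma_u(\x')\,\mu(\td u)
\]
for a probability measure $\mu$. The networks in $\cF$ need not use this $\sigma$.

\begin{assumption}\label{as:prior}
We have $Q\ge2$, and $\mu(\w\in\ell)=0$ for every line $\ell$ through the origin. The function $\sigma$ is continuous. Either $\sigma$ is bounded, or it grows at most linearly and $\mu$ has a finite second moment.
\end{assumption}

This covers the ReLU and TanH priors with standard normal $\w$ and biases of finite variance. Taking $\sigma$ to be a multiple of the cosine and $b$ uniform on $[0,2\pi]$, it also covers every stationary prior with a spectral density \citep{rahimi}, such as the squared exponential and Mat\'ern priors.

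Let $\cH$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. Its elements are continuous and grow at most linearly. Put $k_\x=k(\x,\cdot)$ and $k_\varphi=\int\varphi(\x)k_\x\td\x$, so that $\langle h,k_\varphi\rangle=h(\varphi)$. The rule $(Jk_\x)(u)=\sigma_u(\x)$ extends to a linear isometry $J:\cH\to L^2(\mu)$, and
\begin{align}\label{eq:rep}
h(\x)=\int(Jh)(u)\,\sigma_u(\x)\,\mu(\td u),\qquad h\in\cH.
\end{align}

We observe $\y\in\R^N$ at inputs $\X=(\x_1,\dots,\x_N)$ with Gaussian noise of precision $\tau$, and write $\K=k(\X,\X)$. The posterior $\Pi$ has density proportional to $\exp(-\frac\tau2|\y-f(\X)|^2)$ with respect to $\Pi_0$. We denote its mean by $\bar m\in\cH$.

For $m\in\cH$ and a bounded positive operator $S$ on $\cH$, let $\GP(m,S)$ be the GP with mean $m$ and covariance $\langle Sk_\x,k_{\x'}\rangle$. The posterior has this form, with $S$ invertible. We use two standard facts.
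\begin{itemize}
\item The KL divergence between two processes is the supremum of the divergences between their finite marginals \citep[Theorem 1]{sun}. For two processes of the form $\GP(m,S)$, lower semi-continuity of the divergence shows that its value is unchanged if the index family $(k_\x)$ is replaced by any family with dense span in $\cH$.
\item A Gaussian process indexed by such a family is either singular to $\Pi_0$, or equals $\GP(m,I+T)$ with $m\in\cH$, $T$ self-adjoint and Hilbert--Schmidt, and $I+T$ invertible. This is the Feldman--H\'ajek theorem \citep{feldman,hajek,bogachev}.
\end{itemize}

\subsection{Variational Inference}

A finite dropout network is supported on finitely many functions, so we compare it with the posterior through finitely many noisy predictions. Draw test inputs $\X^*=(\x_1^*,\dots,\x_M^*)$ independently from a distribution $\nu$.

\begin{assumption}\label{as:test}
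The distribution $\nu$ has a finite second moment and a density $\rho$, which is continuous and positive on an open set $\Omega$ and zero elsewhere. Either $\Omega=\R^Q$, or every function in $\cH$ is real analytic.
\end{assumption}

By eq.\ \eqref{eq:rep}, the second alternative holds for the squared exponential prior. In both cases a function in $\cH$ that vanishes on $\Omega$ is zero. The $k_\varphi$ with $\varphi\in C_c^\infty(\Omega)$ are therefore dense in $\cH$. Both assumptions are in force unless we say otherwise.

For a random function $f$, let $q_f(\y^*|\X^*)$ be the law of $f(\X^*)$ plus independent $\mathcal N(\mathbf 0,\tau^{-1}\I_M)$ noise. Taking $f\sim\Pi$ gives the exact predictive distribution $p(\y^*|\X^*,\X,\y)$. Define
\begin{align}\label{eq:D}
D_M(f)=\E_{\X^*}\,\KL\big(q_f(\y^*|\X^*)\,\|\,p(\y^*|\X^*,\X,\y)\big),\qquad
\Delta_M=\inf_{f\in\cF}D_M(f).
\end{align}
Averaging over random test sets follows \citet{sun}. Both quantities are non-decreasing in $M$. The network may depend on $M$ and on the training data, but not on $\X^*$.

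\section{Dropout as a Function-Space Approximation}

We first record an identity satisfied by the covariance of every network in $\cF$. We then find which processes at finite divergence from the posterior satisfy it, and minimise over these.

\subsection{An Identity for Dropout Covariances}

The function $G_r(\bv_r^T\x)$ is constant along every direction orthogonal to $\bv_r$. Integrating along such directions shows that $\int\nabla\varphi(\x)G_r(\bv_r^T\x)\td\x=\xi_r(\varphi)\bv_r$ for a scalar random variable $\xi_r(\varphi)$. As the units are independent, the covariance $C$ of eq.\ \eqref{eq:net} satisfies
\[
C(\partial_i\varphi,\partial_j\psi)=\sum_r v_{ri}v_{rj}\Cov\big(\xi_r(\varphi),\xi_r(\psi)\big).
\]
The right-hand side is symmetric in $i$ and $j$, and so
\begin{align}\label{eq:john}
C(\partial_i\varphi,\partial_j\psi)=C(\partial_j\varphi,\partial_i\psi)
\qquad\text{for all }i,j\text{ and }\varphi,\psi\in C_c^\infty(\Omega).
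\end{align}
These are weak forms of the ultrahyperbolic equations that \citet{john} used to describe the range of the X-ray transform.

The prior covariance satisfies eq.\ \eqref{eq:john} by the same calculation. Conditioning generally destroys the identity. Take $k(\x,\x')=e^{-|\x-\x'|^2/2}$ and one observation at the origin. The posterior covariance $\bar k$ then has
\begin{align}\label{eq:example}
(\partial_{x_1}\partial_{x_2'}-\partial_{x_2}\partial_{x_1'})\bar k(\x,\x')
=-\frac{\tau}{1+\tau}(x_1x_2'-x_2x_1')\,e^{-(|\x|^2+|\x'|^2)/2}.
\end{align}
Some error is thus unavoidable. One might still expect the best network to capture part of the reduction in variance. We will see that, in this example, it captures none in the limit.

\subsection{Approximations at Finite Divergence}\label{sec:limit}

We say that moments \emph{converge locally} if, for every compact $U\subset\Omega$, the means converge in $L^2(U)$, the covariance functions in $L^2(U\times U)$, and the variance functions in $L^1(U)$.

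Suppose that $f_M\in\cF$ and $B=\limsup_M D_M(f_M)<\infty$. By proposition \ref{prop:compact} in the appendix, the moments converge locally along a subsequence to those of a process
\begin{align}\label{eq:gamma}
\gamma=\GP(m,I+T)\qquad\text{with}\qquad\KL(\gamma\,\|\,\Pi)\le B,
\end{align}
where $T$ is Hilbert--Schmidt and $I+T$ is invertible. Eq.\ \eqref{eq:john} passes to the limit. It also holds for $k$, and hence for the difference $\langle Tk_\x,k_{\x'}\rangle$.

To describe such $T$ we separate out the affine functions. Let $\cA$ be the space of affine functions belonging to $\cH$. Choose an orthonormal basis $\ba=(a_1,\dots,a_d)$ of it, where $0\le d\le Q+1$. Let $\cH'$ be the orthogonal complement of $\cA$, and $P$ the projection onto $\cH'$. Put
\[
\cA_\w=\{h\in\cA:\ \nabla h\text{ is a multiple of }\w\},\qquad
\ts_u=\sigma_u-\sum_{s=1}^d(Ja_s)(u)\,a_s,
\]
so that $\ts_u(\x)=(JPk_\x)(u)$. For a stationary prior with a spectral density, each $k_\x$ vanishes at infinity, and convergence in $\cH$ implies uniform convergence. All of $\cH$ then vanishes at infinity, so $d=0$ and $\ts_u=\sigma_u$.

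The rigidity property is proposition \ref{prop:rigid} in the appendix. It states that
\begin{align}\label{eq:rigid}
PTP=0,\qquad\text{and}\qquad h_u:=\sum_{s=1}^d(Jt_s)(u)\,a_s\in\cA_\w\quad\text{for $\mu$-almost all }u,
\end{align}
where $t_s=PTa_s$. The reason is that eq.\ \eqref{eq:john} prevents $PTP$ from mixing features with different directions $\w$. A non-zero compact operator with this property would have an eigenvector carried by a single direction, and single directions have no mass under $\mu$.

The block of $I+T$ on $\cH'$ is therefore the identity. Its Schur complement is the positive definite $d\times d$ matrix $\bS$ with entries $\langle(I+T)a_s,a_{s'}\rangle-\langle t_s,t_{s'}\rangle$. Expanding $\langle(I+T)k_\x,k_{\x'}\rangle$ in blocks and applying $J$, the covariance of $\gamma$ becomes
\begin{align}\label{eq:C}
C(\x,\x')=\int(\ts_u+h_u)(\x)\,(\ts_u+h_u)(\x')\,\mu(\td u)+\ba(\x)^T\bS\,\ba(\x').
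\end{align}
When $d=0$ this says that $C=k$.

\subsection{Evaluating the Divergence}

By eq.\ \eqref{eq:rigid} the operator $T$ has finite rank, with
\[
\tr T=\tr\bS+\int\|h_u\|^2\mu(\td u)-d,\qquad\det(I+T)=\det\bS.
\]
The finite-dimensional Gaussian formula gives $2\KL(\gamma\|\Pi_0)=\|m\|^2+\tr T-\log\det(I+T)$. Bayes' rule gives
\[
2\KL(\gamma\|\Pi)=2\KL(\gamma\|\Pi_0)+\tau\,\E_\gamma|\y-f(\X)|^2-\y^T(\K+\tau^{-1}\I)^{-1}\y-\log\det(\I+\tau\K).
\]
Let $\A$ be the $N\times d$ matrix with rows $\ba(\x_n)^T$, and let $\bLam=\I_d+\tau\A^T\A$. We substitute eq.\ \eqref{eq:C} and complete the square in $m$ to obtain
\begin{align}\label{eq:KL}
2\KL(\gamma\|\Pi)={}&\|m-\bar m\|^2+\tau|(m-\bar m)(\X)|^2\notag\\
&+\int\Big(\|h_u\|^2+\tau|(\ts_u+h_u)(\X)|^2\Big)\mu(\td u)\notag\\
&+\tr(\bLam\bS)-d-\log\det\bS-\log\det(\I+\tau\K).
\end{align}
Conversely, any $m\in\cH$, any $t_1,\dots,t_d\in\cH'$ and any positive definite $\bS$ define a process $\GP(m,I+T)$ with $PTP=0$ for which eqs.\ \eqref{eq:C} and \eqref{eq:KL} hold.

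\subsection{Minimising the Divergence}

The three lines of eq.\ \eqref{eq:KL} can be minimised separately. The unique minimisers are $m=\bar m$, $\bS=\bLam^{-1}$, and $h_u=h_u^*$ almost everywhere, where $h_u^*$ solves the least squares problem in
\begin{align}\label{eq:Delta}
\Delta:=\frac12\int\min_{h\in\cA_\w}\Big(\|h\|^2+\tau|(\ts_u+h)(\X)|^2\Big)\mu(\td u)-\frac12\log\frac{\det(\I+\tau\K)}{\det\bLam}.
\end{align}
Let $C_*$ be the covariance in eq.\ \eqref{eq:C} for these choices. When $d=0$,
\begin{align}\label{eq:simple}
C_*=k,\qquad\Delta=\tfrac12\big(\tau\tr\K-\log\det(\I+\tau\K)\big).
\end{align}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:prior} and \ref{as:test}, the following hold for every finite training set and every $\tau>0$.
\begin{enumerate}
\item[(a)] $\Delta_M$ increases to $\Delta$ as $M\to\infty$. For any fixed $p\in(0,1)$, the limit is the same if $\cF$ is restricted to Bernoulli$(p)$ dropout networks with units $c\,\sigma(\w^T\x+b)+\alpha\,\w^T\x+\beta$. When $d=0$ we may also require $\alpha=\beta=0$.
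\item[(b)] If $f_M\in\cF$ and $D_M(f_M)\to\Delta$, then the moments of $f_M$ converge locally to the posterior mean $\bar m$ and the covariance $C_*$.
\item[(c)] If $f_M\in\cF$ and $\sup_MD_M(f_M)<\infty$, then $\Var f_M(\varphi)\to k(\varphi,\varphi)$ for every $\varphi\in C_c^\infty(\Omega)$ with $a_1(\varphi)=\dots=a_d(\varphi)=0$. When $d=0$, the covariance and variance functions converge locally to those of the prior.
\item[(d)] Let $\bG=\tau^{-1}\I+\A\A^T$ and $\K'=\K-\A\A^T$, and let $\lambda_1,\dots,\lambda_N\ge0$ be the eigenvalues of $\bG^{-1}\K'$. Then
\[
\Delta\ge\frac12\sum_{n=1}^N\big(\lambda_n-\log(1+\lambda_n)\big),
\]
with equality if $\sigma$ is bounded. In particular $\Delta>0$ whenever some $k(\x_n,\cdot)$ is not affine.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bound in (a). Put $\bo=\w/|\w|$. The coefficient vector of $h_u^*$ in the basis $\ba$ is $\ts_u(\X)$ multiplied by a matrix. This matrix is a Borel function of $\bo\bo^T$, and comparison with $h=0$ bounds its norm by $\sqrt\tau$. By proposition \ref{prop:rigid}(i), the coefficients have the form $(Jt_s)(u)$ with $t_s\in\cH'$. Eq.\ \eqref{eq:KL} therefore applies to the Gaussian process $\gamma_*$ with moments $\bar m$ and $C_*$, and gives $\KL(\gamma_*\|\Pi)=\Delta$. By data processing, $D_M(f_*)\le\Delta$ for $f_*\sim\gamma_*$ and every $M$.

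Let $\cU\subset L^2(\nu)$ be the set of units in (a). It contains $\ts_u+h_u^*$ for almost all $u$, by proposition \ref{prop:rigid}(ii). The last term of eq.\ \eqref{eq:C} is a sum of $d$ terms $g\otimes g$ with $g$ affine. Since $\int C_*(\x,\x)\nu(\td\x)<\infty$, the first term is a Bochner integral of trace class operators on $L^2(\nu)$. Hence $C_*$ is a trace norm limit of finite sums $\sum_rg_r\otimes g_r$ with $g_r\in\cU$. By eq.\ \eqref{eq:rep}, $\bar m$ lies in the closed span of $\cU$. Proposition \ref{prop:attain} now shows that the infimum of $D_M$ over Bernoulli networks with units in $\cU$ is at most $\Delta$. When $d=0$ only multiples of the $\sigma_u$ have been used.

For the lower bound, suppose that $f_M\in\cF$ and $\limsup_MD_M(f_M)=B<\infty$. Every subsequence has a further subsequence whose moments converge to those of a process $\gamma$ satisfying eqs.\ \eqref{eq:gamma} and \eqref{eq:rigid}. Eq.\ \eqref{eq:KL} gives $B\ge\KL(\gamma\|\Pi)\ge\Delta$, which completes (a). If $B=\Delta$, uniqueness of the minimisers forces $\gamma=\gamma_*$, which gives (b). For $\varphi$ as in (c) we have $k_\varphi\in\cH'$, so $\langle Tk_\varphi,k_\varphi\rangle=0$ for every subsequential limit. If $d=0$ then $T=0$. This proves (c).

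For (d), enlarge $\cA_\w$ to $\cA$ in eq.\ \eqref{eq:Delta}. The minimum becomes $\ts_u(\X)^T\bG^{-1}\ts_u(\X)$, which integrates to $\tr(\bG^{-1}\K')$. The ratio of determinants equals $\det(\I+\bG^{-1}\K')$. If $\sigma$ is bounded then $\cA$ contains only constants, so $\cA_\w=\cA$ and nothing was lost. Finally, $\K'$ is the Gram matrix of the $Pk_{\x_n}$, and vanishes only if every $k_{\x_n}$ is affine.
\end{proof}

\section{Extensions}

We next vary the architecture and the test criterion, to see which of our conditions are responsible for the gap.

\subsection{Dropping the Inputs}\label{sec:inputs}

The model of \citet{galapp} also allows each input coordinate to be kept only with some probability $p_1<1$. Fix such a $p_1$, and assume that $\cH$ contains a non-constant function. Then the infimum of $D_M$ over all such networks, of any depth and with any non-linearities, tends to infinity with $M$.

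To see this, choose two disjoint cubes in $\Omega$ on which some $h\in\cH$ has different $\nu$-averages. Let $\zeta$ be the difference between the averages of the $y_i^*$ over the two cubes, or zero if a cube contains no test input. Under the posterior, $\zeta$ converges in law to a Gaussian of positive variance. The event $\{|\zeta|\le\epsilon\}$ thus has limiting probability at most $c\epsilon$, for a constant $c$.

With probability $\pi=(1-p_1)^Q$ the network drops all its inputs and computes a constant. Then $\zeta$ consists of observation noise alone. Under the network the event therefore has probability at least $\pi-o(1)$, uniformly over networks. Data processing for the joint law of $(\X^*,\y^*)$ gives
\[
\liminf_{M\to\infty}\ \inf_fD_M(f)\ge\pi\log\frac1{c\epsilon}-\log2
\]
for small $\epsilon$, and we let $\epsilon\to0$.

\subsection{A Second Hidden Layer}

With two ReLU hidden layers, a fixed $p\in(0,1)$ on both, and no input dropout, the infimum of $D_M$ is zero for every $M$. The argument adapts the construction of \citet{foong} from marginal moments to joint laws.

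By proposition \ref{prop:attain}(ii) with $\cU=L^2(\nu)$, the posterior is a Wasserstein limit of random functions $F(\cdot,\z)$ driven by finitely many Bernoulli variables $\z$. Each $F$ is a mean square limit of deterministic ReLU networks $G(\x,\z)$ with one hidden layer. This is Theorem 1 of \citet{hornik}, on density in $L^2$ of a finite measure, applied to the bounded non-constant function $t_+-(t-1)_+$.

We now realise $G$. The first hidden layer has constant units whose masks supply $\z$, and $n$ copies of each unit $(\pm x_i)_+$. Summing the copies with weights $\pm1/(pn)$ gives a vector $\widehat\x$ with $\E|\widehat\x-\x|^2=(1-p)|\x|^2/(pn)$. The second hidden layer has $n$ copies of each unit of $G(\widehat\x,\z)$, with output weights divided by $pn$. These units are Lipschitz, so the output converges to $G(\x,\z)$ in mean square as $n\to\infty$. Proposition \ref{prop:attain}(i) completes the argument.

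A single hidden layer also suffices when $Q=1$. Every continuous function is then a possible unit, and proposition \ref{prop:attain} gives $\Delta_M=0$.

\subsection{Less Noisy Test Outputs}

Theorem \ref{thm:main} is unchanged if the test outputs in eq.\ \eqref{eq:D} carry noise of any variance in $(0,\tau^{-1}]$, which may depend on $M$. Reducing the noise can only increase $D_M$, by data processing. The upper bound needs only that the noise is positive.

\subsection{Random First-Layer Weights}

The directions $\bv_r$ in eq.\ \eqref{eq:net} are fixed, as they are in dropout. Eq.\ \eqref{eq:john} can fail if they are random. Suppose that $\sigma_u(\x_1)\ne0$ almost surely, and draw $u$ with density $\sigma_u(\x_1)^2/k(\x_1,\x_1)$ with respect to $\mu$. The single random unit $\sqrt{k(\x_1,\x_1)}\,\sigma_u(\x)/\sigma_u(\x_1)$ has covariance
\[
k(\x,\x')-k(\x,\x_1)k(\x_1,\x')/k(\x_1,\x_1),
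\]
which is the posterior covariance after one noiseless observation. Our theorem makes no claim about families with random directions, such as mean-field distributions over all the weights.

\section{Insights and Applications}

\subsection{Insights}

\citet{galapp} attribute over-confident dropout predictions to a tendency of variational methods to under-estimate uncertainty. In function space the optimum errs in the opposite direction. Take the example of eq.\ \eqref{eq:example} with $\tau=100$. The posterior variance at the observed input is $1/101$. The limiting variance of the best dropout networks is $1$ everywhere, and $\Delta=\frac12(100-\log101)\approx47.7$ nats.

More training data do not close the gap. Suppose that the $\x_n$ are drawn independently from $\nu$ and that $\cH\ne\cA$. Pick a unit vector $h\in\cH'$, and let $\delta>0$ be its distance from $\cA$ in $L^2(\nu)$. Since $\K'\succeq h(\X)h(\X)^T$, the law of large numbers gives, almost surely,
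\[
\max_n\lambda_n\ge h(\X)^T\bG^{-1}h(\X)\ge\tau\min_{a\in\cA}|(h-a)(\X)|^2=\tau N(\delta^2+o(1)).
\]
By Theorem \ref{thm:main}(d), $\Delta$ grows at least linearly in $N$. Note that the limit in $M$ is taken first.

\subsection{Applications}

Function-space variational inference \citep{sun} replaces the KL term over weights by a KL term at a set of measurement points. If this set consists of $\X$ and $M$ draws from $\nu$, the objective is the log evidence minus the expected divergence from the posterior on that set. By data processing it is at most $\log p(\y|\X)-D_M(f)$. Theorem \ref{thm:main}(c) thus applies to every sequence in $\cF$ that keeps this objective bounded below as $M\to\infty$. For a stationary prior with a spectral density, any reduction in variance seen with a small measurement set must then disappear, in the local $L^1$ sense, as the set grows.

The result also bears on the choice of length-scale. When $d=0$, the limiting bound on the log evidence is
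\[
\log p(\y|\X)-\Delta=-\frac12\y^T(\K+\tau^{-1}\I)^{-1}\y-\frac\tau2\tr\K+\frac N2\log\frac\tau{2\pi}.
\]
The data-fit term is exact, but the log-determinant has been replaced by a trace, of the kind found in the sparse GP bound of \citet{titsias}. For a stationary prior $\tr\K$ does not depend on the length-scale. The complexity penalty in this bound therefore does not distinguish short length-scales from long ones.

\section{Conclusions}

We have found the limiting predictive divergence between a GP regression posterior and its best approximation by dropout on a single hidden layer, in two or more input dimensions and over all widths and continuous non-linearities. The best approximation has the posterior mean and, apart from affine corrections, the prior covariance. The proof uses compactness and gives no rate in $M$, and the convergence may be slow for very smooth priors. Rates, classification likelihoods, and the corresponding gap for random first-layer weights are not settled here.

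\appendix

\section{Limits of Networks with Bounded Divergence}

\begin{proposition}\label{prop:compact}
Let $f_M\in\cF$, for $M$ in an infinite set, satisfy $B=\limsup_MD_M(f_M)<\infty$. Along a subsequence their moments converge locally to those of a process $\gamma=\GP(m,I+T)$ with $\KL(\gamma\|\Pi)\le B$. Here $m\in\cH$, $T$ is self-adjoint and Hilbert--Schmidt, and $I+T$ is invertible.
\end{proposition}

\begin{proof}
We use two inequalities for a law $q$ with finite second moment and a Gaussian law $g$ with covariance matrix $\mathbf V$:
\begin{align}\label{eq:tools}
W_2(q,g)^2\le2\|\mathbf V\|_{\mathrm{op}}\KL(q\|g),\qquad\KL(\widehat q\,\|g)\le\KL(q\|g).
\end{align}
Here $W_2$ is the quadratic Wasserstein distance, and $\widehat q$ is the Gaussian with the mean and covariance of $q$. The first inequality is due to \citet{talagrand}. The second is the maximum entropy property of the Gaussian.

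Fix a finite union $U$ of closed dyadic cubes in $\Omega$. Write $m_M$ and $C_M$ for the mean and covariance of $f_M$.

\emph{Second moments.} Apply the first inequality to the prediction at a single input $\x\in U$, where the posterior moments are bounded, and integrate over $\x$. Since $D_1\le D_M$, there is a constant $c_U$ such that, for all large $M$,
\begin{align}\label{eq:moment}
\int_U\E f_M(\x)^2\,\nu(\td\x)\le c_U.
\end{align}

\emph{Small-scale variation.} Given $\eta>0$, partition $U$ into finitely many cubes $V_l$ such that $\E_\Pi(f(\x)-f(\x'))^2\le\eta^2$ whenever $\x$ and $\x'$ lie in the same cube. Given $\X^*$, let $\bL$ be the following orthogonal projection of $\R^M$. It sets to zero the coordinates with $\x_i^*\notin U$, and subtracts from each other coordinate the average over its cube.

We have $\E_\Pi|\bL f(\X^*)|^2\le M\eta^2$. Under the posterior, $\bL\y^*$ is therefore Gaussian with covariance of norm at most $\tau^{-1}+M\eta^2$. Put
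\[
r_M=\frac{\E\,\mathrm{rank}\,\bL}{\tau M}\le\frac1\tau,\qquad\delta_M=\frac1M\E|\bL f_M(\X^*)|^2.
\]
Apply data processing and the first inequality of \eqref{eq:tools} to $\bL\y^*$, and then Minkowski's inequality over $\X^*$. This gives
\[
\sqrt{r_M+\delta_M}\le\sqrt{r_M+\eta^2}+\sqrt{2\big(\eta^2+(\tau M)^{-1}\big)D_M(f_M)}.
\]
On squaring, $r_M$ cancels, and we find that $\limsup_M\delta_M=O(\eta)$ as $\eta\to0$.

Let $M_l$ count the test inputs in $V_l$. Let $\bar f_M$ be the function obtained by replacing $f_M$ with its $\nu$-average on each cube. The formula for the expectation of a sample variance gives
\[
\delta_M=\sum_l\frac{\E(M_l-1)_+}{M\nu(V_l)}\ \E\int_{V_l}(f_M-\bar f_M)^2\td\nu.
\]
Each fraction tends to one. Hence $\limsup_M\E\int_U(f_M-\bar f_M)^2\td\nu=O(\eta)$.

\emph{Compactness.} For random elements of $L^2(U,\nu)$ write $\|f\|_U^2=\E\int_Uf^2\td\nu$. By Cauchy--Schwarz, the means of $f$ and $f'$ differ by at most $\|f-f'\|_U$. Their covariance operators differ by at most $\|f-f'\|_U(\|f\|_U+\|f'\|_U)$ in trace norm. For each $\eta$ the $\bar f_M$ take values in a fixed finite-dimensional space, with bounded second moments. The sequence $m_M$ is thus relatively compact in $L^2(U,\nu)$, and $C_M$ is relatively compact in trace norm. Exhausting $\Omega$ by sets $U$ and taking a diagonal subsequence, we obtain limits $m$ and $C$.

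\emph{The divergence of the limit.} Fix $\varphi_1,\dots,\varphi_L\in C_c^\infty(\Omega)$, and consider the statistics
\[
\zeta_l=\frac1M\sum_{i=1}^M\frac{\varphi_l(\x_i^*)}{\rho(\x_i^*)}\,y_i^*,\qquad l=1,\dots,L.
\]
The weights $\varphi_l/\rho$ are bounded and supported in some $U$. Under the network, the conditional mean of $\zeta_l$ given $\X^*$ is a sample average with expectation $m_M(\varphi_l)$. Its variance is $O(1/M)$ by eq.\ \eqref{eq:moment}.

The conditional covariance of $\zeta_l$ and $\zeta_{l'}$ is a double sum over test inputs. Its diagonal terms, including the noise, are $O(1/M)$ in $L^1$. The remaining terms are $(1-1/M)$ times a U-statistic with expectation $C_M(\varphi_l,\varphi_{l'})$. This has variance $O(1/M)$, because $\iint_{U\times U}C_M^2\,\td\nu\,\td\nu\le c_U^2$.

The conditional moments therefore converge in probability to $m(\varphi_l)$ and $C(\varphi_l,\varphi_{l'})$. The same argument applies under the posterior, where the statistics are conditionally Gaussian. We now use, in turn, data processing, the second inequality of \eqref{eq:tools}, lower semi-continuity of the divergence, and Fatou's lemma. The Gaussian law with moments $m(\varphi_l)$ and $C(\varphi_l,\varphi_{l'})$ is then seen to have divergence at most $B$ from the posterior law of $(f(\varphi_l))_{l\le L}$.

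This holds for every finite family. The Gaussian process indexed by $C_c^\infty(\Omega)$ with moments $m$ and $C$ thus has divergence at most $B$ from $\Pi$, and is absolutely continuous with respect to $\Pi_0$. The $k_\varphi$ are dense in $\cH$, so the two facts of section \ref{sec:gp} give the stated form of $\gamma$ and the bound on its divergence.

In particular $C$ has a continuous version. For bounded $\chi$ on $U$ we have $\int_U\chi(\x)C(\x,\x)\nu(\td\x)=\tr(\chi C)$, and likewise for $C_M$. Trace norm convergence therefore gives $L^1$ convergence of the variance functions, as well as $L^2$ convergence of the covariance functions. Finally, $\rho$ is bounded above and below on $U$, so these convergences also hold for Lebesgue measure.
\end{proof}

\section{Rigidity of the Prior Covariance}

\begin{proposition}\label{prop:rigid}
With the notation of section \ref{sec:limit} and $\bo=\w/|\w|$, the following hold.
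\begin{enumerate}
\item[(i)] The space $J\cH'$ is closed under multiplication by bounded Borel functions of $\bo\bo^T$.
\item[(ii)] We have $\sigma_u-\ts_u\in\cA_\w$ for almost all $u$.
\item[(iii)] Let $T$ be a compact self-adjoint operator on $\cH$ whose kernel $\langle Tk_\x,k_{\x'}\rangle$ satisfies eq.\ \eqref{eq:john}. Then $T$ satisfies eq.\ \eqref{eq:rigid}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\varphi\in C_c^\infty(\R^Q)$, and write $\nabla^2$ for the Laplacian. We have $(Jk_\varphi)(u)=\sigma_u(\varphi)$, and $\sigma_u(\bv^T\nabla\varphi)=0$ whenever $\bv$ is orthogonal to $\w$. The vector $(\sigma_u(\partial_i\varphi))_i$ is thus a multiple of $\bo$, and the symmetric matrix $(\sigma_u(\partial_i\partial_j\varphi))_{ij}$ is a multiple of $\bo\bo^T$. That is,
\begin{align}\label{eq:dir}
Jk_{\partial_i\varphi}=\sum_l\omega_i\omega_l\,Jk_{\partial_l\varphi},\qquad
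Jk_{\partial_i\partial_j\varphi}=\omega_i\omega_j\,Jk_{\nabla^2\varphi}.
\end{align}

(i) A function in $\cH$ is orthogonal to all $k_{\nabla^2\varphi}$ exactly when it is weakly harmonic. As it grows at most linearly, Weyl's lemma and Liouville's theorem show that this happens exactly when it is affine. The $k_{\nabla^2\varphi}$ therefore form a dense subspace of $\cH'$. Each $k_{\partial_i\partial_j\varphi}$ lies in $\cH'$ too.

By the second identity in \eqref{eq:dir}, multiplication by $\omega_i\omega_j$ preserves the closed space $J\cH'$. These multiplications are self-adjoint, so they commute with the projection of $L^2(\mu)$ onto $J\cH'$. The same is then true of their bounded Borel functions, which proves (i).

We also obtain commuting bounded self-adjoint operators $R_{ij}$ on $\cH'$, with
\[
JR_{ij}h=\omega_i\omega_j\,Jh,\qquad R_{ij}k_{\nabla^2\varphi}=k_{\partial_i\partial_j\varphi}.
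\]
They have no common eigenvector. Indeed, if $R_{ij}h=c_{ij}h$ for all $i,j$, then $Jh$ vanishes almost everywhere outside $\{\bo\bo^T=(c_{ij})\}$. On this set $\w$ lies in a single line, so $h=0$ by Assumption \ref{as:prior}.

(ii) Fix $\varphi_0$ with $\int\varphi_0=-1$. Integrating by parts, the component of $k_{\partial_i\varphi_0}$ in $\cA$ is
\[
e_i=\sum_s(\partial_ia_s)\,a_s,
\]
where the $\partial_ia_s$ are constants. Project the first identity in \eqref{eq:dir} onto the orthogonal complement of $J\cH'$. This gives $Je_i=\sum_l\omega_i\omega_lJe_l$. The vector $((Je_i)(u))_i$ is therefore a multiple of $\w$, and it is the gradient of $\sigma_u-\ts_u$.

(iii) Write $F(\varphi,\psi)=\langle Tk_\varphi,k_\psi\rangle$. We first reduce to the case $\Omega=\R^Q$. Otherwise all functions in $\cH$ are analytic. For fixed $\psi\in C_c^\infty(\Omega)$, eq.\ \eqref{eq:john} says that the functions $g_j=Tk_{\partial_j\psi}$ satisfy $\partial_ig_j=\partial_jg_i$ on $\Omega$. By analyticity this holds everywhere, so the identity extends to all $\varphi\in C_c^\infty(\R^Q)$. Exchanging the two arguments extends it to all $\psi$.

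Eq.\ \eqref{eq:john} lets us swap a derivative in the first argument of $F$ with one in the second. Doing so twice,
\[
F(\partial_i\partial_j\varphi,\partial_l\partial_l\psi)=F(\partial_l\partial_j\varphi,\partial_i\partial_l\psi)=F(\partial_l\partial_l\varphi,\partial_i\partial_j\psi).
\]
Let $T'$ be $PTP$, viewed as an operator on $\cH'$. Summing over $l$ gives
\[
\langle T'R_{ij}k_{\nabla^2\varphi},k_{\nabla^2\psi}\rangle=\langle T'k_{\nabla^2\varphi},R_{ij}k_{\nabla^2\psi}\rangle.
\]
By density, $T'$ commutes with every $R_{ij}$. Suppose that $T'\ne0$. Being compact and self-adjoint, it has a non-zero eigenvalue with a finite-dimensional eigenspace. The $R_{ij}$ preserve this eigenspace and can be diagonalised simultaneously on it. This produces a common eigenvector, which we have excluded. Hence $PTP=0$.

It remains to treat the cross terms. Put $n_i=PTe_i=\sum_s(\partial_ia_s)t_s$. Since $PTP=0$,
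\[
F(\partial_i\varphi_0,\partial_j\partial_l\psi)=\langle n_i,R_{jl}k_{\nabla^2\psi}\rangle.
\]
Summing the identity $F(\partial_i\varphi_0,\partial_l\partial_l\psi)=F(\partial_l\varphi_0,\partial_i\partial_l\psi)$ over $l$ now gives $n_i=\sum_lR_{il}n_l$. The vector $((Jn_i)(u))_i$ is therefore a multiple of $\w$ for almost all $u$. It is the gradient of $h_u$, so $h_u\in\cA_\w$.
\end{proof}

\section{Gaussian Limits of Bernoulli Networks}

Here $W_2$ is the Wasserstein distance between laws on $L^2(\nu)$ with finite second moment.

\begin{proposition}\label{prop:attain}
Fix $M$ and $p\in(0,1)$. In any input dimension $Q\ge1$, the following hold.
\begin{enumerate}
\item[(i)] The divergence $D_M$ is upper semi-continuous with respect to $W_2$.
\item[(ii)] Let $\cU\subset L^2(\nu)$ be closed under scalar multiplication. Let $\mathcal W$ be the $W_2$-closure of the laws of finite sums $\sum_rz_rg_r$, with $g_r\in\cU$ and independent $z_r\sim\mathrm{Bernoulli}(p)$. Then $\mathcal W$ contains every Gaussian law whose mean is in the closed span of $\cU$, and whose covariance is a trace norm limit of finite sums $\sum_rg_r\otimes g_r$ with $g_r\in\cU$.
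\end{enumerate}
\end{proposition}

\begin{proof}
(i) Given $\X^*$, let $\mathbf V\succeq\tau^{-1}\I$ be the exact predictive covariance. Let $\mathcal I_f$ be the mutual information between $f(\X^*)$ and $\y^*$. The divergence inside the expectation in eq.\ \eqref{eq:D} equals
\[
\frac12\E\big[(\y^*-\bar m(\X^*))^T\mathbf V^{-1}(\y^*-\bar m(\X^*))\big]-\mathcal I_f+\frac12\log\det(\tau\mathbf V)-\frac M2.
\]
The last two terms are integrable over $\X^*$ and do not depend on $f$. If $f_j\to f$ in $W_2$, optimal couplings give $\E|f_j(\X^*)-f(\X^*)|^2\to0$. The average of the first term then converges. Along a subsequence of any given subsequence, $f_j(\X^*)\to f(\X^*)$ in law for almost every $\X^*$. Mutual information is non-negative and weakly lower semi-continuous, so Fatou's lemma gives $\liminf_j\E\,\mathcal I_{f_j}\ge\E\,\mathcal I_f$.

(ii) The set $\mathcal W$ is closed under scalar multiples and independent sums. For $g\in\cU$, the average $(pn)^{-1}\sum_{r\le n}z_rg$ converges to $g$ in mean square. So $\mathcal W$ contains every deterministic function in the closed span of $\cU$, and hence also the law of $(z-p)g$.

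By the central limit theorem, $\mathcal W$ contains the law of $\xi g$ with $\xi$ standard normal. Independent sums give the centred Gaussians with covariance $\sum_rg_r\otimes g_r$. For centred Gaussians with covariance operators $C_1$ and $C_2$, using the same white noise for both gives
\[
W_2^2\le\|C_1^{1/2}-C_2^{1/2}\|_{\mathrm{HS}}^2\le\|C_1-C_2\|_{\mathrm{tr}},
\]
where the second inequality is that of \citet{powers}. Trace norm limits of these covariances are therefore included. Adding the mean completes the proof.
\end{proof}

\end{document}
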